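\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newcommand{\bb}[1]{{\mathbf{#1}}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\begin{document}

\title{Eigenvalue Moments of Growing Order for Wishart-Type Matrices With a Variance Profile: An Exact Formula and Sharp Ranges of Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\bb H$ be an $N\times K$ matrix, $K=O(N)$, such that $\sqrt N\bb H$ has independent, centered, uniformly sub-Gaussian entries, and let the mean eigenvalue of $\bb H\bb H^\dag$ be bounded below. For fixed $m$, the $m$-th eigenvalue moment of $\bb H\bb H^\dag$ is asymptotically a sum over noncrossing partitions. We determine how fast $m$ may grow. For every variance profile, the sum gives the expected moment with relative error $O(m^2/N)$ when $m=O(\sqrt N)$. If the solution of Girko's equation is bounded at the upper spectral edge, the relative error is $O(m^{3/2}/N)$ in every $L^q$ when $m=O(N^{2/3})$. This needs no irreducibility of the profile and no symmetry of the entries. If the profile is random with i.i.d. columns, the averaged formula gives the expected moment for $m=o(\sqrt N)$. Examples show that each of the three resulting ranges is sharp. For circularly symmetric complex Gaussian entries, we also show that the sum becomes exact, for all $m,N,K$ and all profiles, once each index shared by $k$ blocks is given the weight $k!/2^{k-1}$.
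\end{abstract}

\begin{IEEEkeywords}
Random matrix, variance profile, high moments, noncrossing partition, plane tree, Eulerian tour.
\end{IEEEkeywords}

\section{Introduction}

In the linear channel $\bb y=\bb H\bb x+\bb w$, with $\bb H$ of size $N\times K$, many measures of performance depend on the spectrum of $\bb H\bb H^\dag$. Fading, asynchronism and antenna correlation lead to models in which the entries of $\bb H$ are independent and have unequal variances. The limiting spectrum is then described by Girko's fixed-point equation \cite{girko}. Receiver design \cite{li04} uses the three quantities
$$
\mu_m^{(N)}=N^{-1}\tr(\bb H\bb H^\dag)^m,\qquad
\eta_{m,k}^{(N)}=((\bb H^\dag\bb H)^m)_{kk},\qquad
\delta_{m,k}^{(N)}=\bb h_k^\dag(\bb H_{\sim k}\bb H_{\sim k}^\dag)^m\bb h_k,
$$
where $\bb h_k$ is column $k$ and $\bb H_{\sim k}$ is $\bb H$ with that column set to zero. Hwang \cite[Theorem 1]{hwang} expressed their limits, for fixed $m$ and a convergent bounded variance profile, as sums over noncrossing partitions. He also averaged these sums over a random profile \cite[Theorem 4]{hwang}.

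A limit at fixed order does not say which orders can be trusted in a system of given size. The question matters because a reduced-rank receiver of rank $D$, or a $D$-point quadrature rule, uses moments up to order about $2D$. We answer it as follows. In this summary, $\sqrt N\bb H$ has independent, centered, uniformly sub-Gaussian entries, $K=O(N)$, and $\E\mu_1^{(N)}$ is bounded below. The formulas are evaluated at the finite profile, which need not converge.
\begin{itemize}
\item For circularly symmetric complex Gaussian entries, an explicit reweighting of Hwang's sum equals the expected moment for all $m,N,K$. A similar identity holds for all entries with independent uniform phases (Theorem~\ref{th:exact}).
\item For every profile, the original sum approximates $\mu_m^{(N)}$ with relative error $o(1)$ in $L^2$ when $m=o(\sqrt N)$ (Theorem~\ref{th:all}).
\item If the solution of Girko's equation is bounded at the upper edge, the range extends to $m=o(N^{2/3})$, with relative error $O(m^{3/2}/N)$ in every $L^q$. If moreover $\E H_{ij}^2=0$, the reweighted sum gives the expected moment with relative error $O(m/N)$ for all $m=O(N^{2/3})$ (Theorem~\ref{th:edge}).
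\item For a random profile with i.i.d. columns, the averaged formula gives the expected moment for $m=o(\sqrt N)$ (Theorem~\ref{th:uncond}).
\end{itemize}
Theorems~\ref{th:all} and~\ref{th:edge} also bound the errors for $\eta_{m,k}^{(N)}$ and $\delta_{m,k}^{(N)}$. None of the three ranges written with $o(\cdot)$ can be enlarged.

We now compare these results with earlier work. For constant variances and symmetric entries, moments of order up to $N^{2/3}$ were computed in \cite{ss,sosh,peche}; see also \cite{fs}. Liu and Zou \cite{lz} reach that order for symmetric entries and stochastic profiles with a mixing property, where the limiting law is still the classical one. For arbitrary profiles and Gaussian entries, Bandeira, Boedihardjo and van Handel \cite{bbvh} bound the error in the $2m$-th root of the moment by a quantity which here is $O(m^{3/4}N^{-1/4})$. This gives a relative error $o(1)$ for $m=o(N^{1/7})$. Their theorem also covers correlated entries, and it is extended beyond the Gaussian case in \cite{bvhu}. The estimates of \cite{bvh,bvhe,cl} give upper bounds or exponential growth rates for high moments, rather than asymptotic equivalents.

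The closest results for the order $N^{2/3}$ and nonclassical limiting laws are the local laws for Gram matrices \cite{aek,alt} and the edge estimates of \cite{aeks}. Estimates of that kind control moments up to order $N^{2/3-\epsilon}$, under weaker tail assumptions than ours. They lose a factor $N^\epsilon$, and in addition to a bounded solution they require quantitative irreducibility of the profile. Theorem~\ref{th:edge} removes both the loss and the irreducibility. It applies, for instance, to triangular profiles and to blocks with arbitrarily weak coupling.

Several of our tools are borrowed. Eulerian tours were used for constant-variance Gaussian moments by Lass \cite{lass} and Bernardi \cite{bernardi}. The weight $k!/2^{k-1}$ was suggested by the decorated trees of Chapuy, F\'eray and Fusy \cite{cff}, whose bijection offers another route to the Gaussian case of Theorem~\ref{th:exact}. The reduction of diagrams by removing trees and contracting paths follows \cite{okounkov,fs,lz}. The symmetrized stability matrix and the argument for Proposition~\ref{prop} come from Ajanki, Erd\H{o}s and Kr\"uger \cite{qve}.

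Section~\ref{s:prelim} fixes notation. Section~\ref{s:cond} treats a given profile and Section~\ref{s:uncond} a random one. Section~\ref{s:sharp} proves sharpness, and Section~\ref{s:concl} concludes. The theorems are proved in the appendices.

\section{Preliminaries}\label{s:prelim}

A pair $e=(i,j)$ of a row and a column is called an entry. We write $s_e=\E|H_e|^2=V(i,j)/N$ and call $V$ the variance profile. Unless stated otherwise it is deterministic; for a random profile this amounts to conditioning.

\begin{definition}[Sub-Gaussian Matrix]
The matrix $\bb H$ is $R$-sub-Gaussian if its entries are independent centered complex variables with
$$
s_e\le R^2,\qquad \E|H_e|^j\le s_e(R\sqrt j)^{j-2}\quad\text{for all integers }j\ge3.
$$
\hfill{\small$\blacksquare$}
\end{definition}

This holds if $|H_e|\le R$, and for real or circularly symmetric complex Gaussian entries with $s_e\le R^2$. In the model $\bb H=\bb M\odot\bb S$ of \cite{hwang}, it holds with $R^2=O(1/N)$ if $\bb M$ is bounded and the variables $\sqrt NS_{ij}$ are uniformly sub-Gaussian. Below, ``complex Gaussian'' always means circularly symmetric.

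Let $I$ be the disjoint union of the row and column indices, and let $n=|I|=N+K$. Put
$$
\bb X=\begin{bmatrix}0&\bb H\\ \bb H^\dag&0\end{bmatrix},\qquad \Sig=(s_{vw})_{v,w\in I},\quad s_{vw}=\E|X_{vw}|^2 .
$$

\begin{definition}[Tree Sums]
Let $\mathcal T_l(u)$ be the set of rooted plane trees with $l$ edges and vertex labels in $I$, such that the root has label $u$ and every edge joins a row label to a column label. Labels may repeat. For such a tree, $k_v$ is the number of vertices with label $v$, and $m_e$ is the number of edges whose two labels form the entry $e$. Put $\gamma(0)=1$, $\gamma(k)=k!/2^{k-1}$ for $k\ge1$, and
$$
Z_l(u)=\sum_{\mathcal T_l(u)}\prod_e s_e^{m_e},\qquad
Z_l^\circ(u)=\sum_{\mathcal T_l(u)}\prod_{v\in I}\gamma(k_v)\prod_e s_e^{m_e}.
$$
The part of $Z_l(u)$ in which all labels are distinct is denoted by $P_l(u)$.\hfill{\small$\blacksquare$}
\end{definition}

With $i$ running over rows, define
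$$
\hat\mu_m=\frac1N\sum_iZ_m(i),\quad \mu^\circ_m=\frac1N\sum_iZ^\circ_m(i),\quad
\hat\eta_{m,k}=Z_m(k),\quad \hat\delta_{m,k}=\sum_is_{ik}Z_m^{\sim k}(i),
$$
where $Z^{\sim k}$ is computed for $\bb H_{\sim k}$. Along the contour of a tree, the visits to column vertices form a noncrossing partition $\varpi$, and the visits to row vertices form its Kreweras complement $K(\varpi)$. This standard bijection gives, for $m\ge1$,
\begin{equation}\label{eq:nc}
\hat\mu_m=\frac1{2N}\sum_{u\in I}Z_m(u)=\frac1{N^{m+1}}\sum_{\varpi\in NC(m)}\ \sum_{b\in[K]^{|\varpi|}}\ \sum_{c\in[N]^{m+1-|\varpi|}}\ \prod_{t=1}^mV\bigl(c_{\mathcal B_{K(\varpi)}(t)},b_{\mathcal B_\varpi(t)}\bigr).
\end{equation}
Here $\mathcal B_\varpi(t)$ is the index of the block containing $t$. Thus $\hat\mu_m$, $\hat\eta_{m,k}$ and $\hat\delta_{m,k}$ are the formulas of \cite[Theorem 1]{hwang} at the finite profile. The removal of column $k$ in $\hat\delta_{m,k}$ does not affect the limit at fixed $m$.

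Consider the infinite tree with root label $u$ in which a vertex with label $v$ has one child of each label $w$, attached with weight $\sqrt{s_{vw}}$. Its closed walks from the root correspond to labelled plane trees. Hence its spectral measure $\nu_u$ at the root is a symmetric, compactly supported probability measure with $\int x^{2l}d\nu_u=Z_l(u)$. Decomposing a plane tree at its root shows that
\begin{equation}\label{eq:girko}
g_u(z):=\int\frac{d\nu_u(x)}{z-x}=\sum_{l\ge0}\frac{Z_l(u)}{z^{2l+1}}
\quad\text{satisfies}\quad \frac1{g_u(z)}=z-(\Sig g(z))_u
\end{equation}
for large $|z|$. This is Girko's equation. Let $[-\sqrt{\lambda_+},\sqrt{\lambda_+}]$ be the smallest interval supporting every $\nu_u$. By analytic continuation, the equation holds outside this interval.

\begin{definition}[Bounded Solution]
The profile is $(\lambda,\Gamma)$-bounded if $\sum_{l\ge0}Z_l(u)\lambda^{-l}\le\Gamma$ for all $u\in I$. This forces $\lambda\ge\lambda_+$. It is \emph{bounded at the edge} if the condition holds with $\lambda=\lambda_+$ and with $\Gamma$ independent of $N$.\hfill{\small$\blacksquare$}
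\end{definition}

\section{Moments Conditioned on the Variance Profile}\label{s:cond}

We begin with an identity that needs neither a limit nor a bound on the variances.

\begin{theorem}\label{th:exact}
Let $H_e=|H_e|\exp(\mathrm i\theta_e)$, where the phases $\theta_e$ are i.i.d. uniform and independent of the moduli. The moduli may have any joint law with finite moments. Then, for all $m,N,K\ge1$ and $u\in I$,
$$
\E(\bb X^{2m})_{uu}=\sum_{\mathcal T_m(u)}\ \prod_{v\in I}\gamma(k_v)\ \E\prod_e\frac{|H_e|^{2m_e}}{m_e!}.
$$
In particular, for independent complex Gaussian entries,
$$
\E\mu_m^{(N)}=\mu_m^\circ,\qquad \E\eta_{m,k}^{(N)}=Z_m^\circ(k),\qquad \E\delta_{m,k}^{(N)}=\sum_is_{ik}Z_m^{\circ,\sim k}(i).
$$
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{a:exact}.\end{IEEEproof}

Since $\gamma(1)=\gamma(2)=1$, a term of \eqref{eq:nc} is changed in the Gaussian case only if three blocks receive the same index. The next theorem bounds the error of the unweighted sums for an arbitrary profile.

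\begin{theorem}\label{th:all}
Let $\bb H$ be $R$-sub-Gaussian and $m\ge1$. Let $(Q,\hat Q)$ be one of
$$
(\mu_m^{(N)},\hat\mu_m),\qquad(\eta_{m,k}^{(N)},\hat\eta_{m,k}),\qquad(\delta_{m,k}^{(N)}/\sigma_k,\hat\delta_{m,k}/\sigma_k),\quad\text{where }\sigma_k=\sum_is_{ik}.
$$
Suppose that $\hat Q$ is defined and positive, and put $\varepsilon=m^2R^2/\hat Q^{1/m}$. There are absolute constants $C_0,C,c>0$ such that
\begin{equation}\label{eq:mean}
|\E Q/\hat Q-1|\le2(e^{C_0\varepsilon}-1),
\end{equation}
and, for the first pair,
\begin{equation}\label{eq:var}
\E(\mu_m^{(N)}/\hat\mu_m-1)^2\le C\varepsilon\quad\text{whenever }\varepsilon\le c.
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{a:all}.\end{IEEEproof}

We have $\hat\mu_m^{1/m}\ge\hat\mu_1$. So, for the first pair, $\varepsilon=O(m^2/N)$ if $R^2=O(1/N)$ and $\hat\mu_1$ is bounded below. A bounded solution of \eqref{eq:girko} allows much larger orders. We write $\|\cdot\|_q$ for the norm in $L^q$.

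\begin{theorem}\label{th:edge}
Let the profile be $(\lambda,\Gamma)$-bounded, let $\bb H$ be $R$-sub-Gaussian with $R^2=A\lambda/N$, and let $K\le AN$. Let $q\ge2$ be even. There is a constant $C=C(A,\Gamma,q)$ such that the following hold for all $m\ge1$, with
$$
\zeta=m^{3/2}/N,\qquad \Theta_m=\lambda^mm^{-3/2}e^{C\zeta^2}.
$$
\begin{enumerate}
\item For every column $k$,
$$
\|\mu_m^{(N)}-\hat\mu_m\|_q\le C\zeta\,\Theta_m,\qquad
\|\eta_{m,k}^{(N)}-\hat\eta_{m,k}\|_q+\lambda^{-1}\|\delta_{m,k}^{(N)}-\hat\delta_{m,k}\|_q\le C\sqrt\zeta\,\Theta_m .
$$
\item If $\E H_e^2=0$ for all $e$, then $|\E\mu_m^{(N)}-\mu_m^\circ|\le C(m/N)\Theta_m$.
\item If $\lambda=\lambda_+$, then $C^{-1}\lambda^mm^{-3/2}\le\hat\mu_m\le C\lambda^mm^{-3/2}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendices~\ref{a:girko} and~\ref{a:edge}.\end{IEEEproof}

For a profile bounded at the edge, with $A$ fixed and $m=O(N^{2/3})$, parts 1) and 3) give
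$$
\|\mu_m^{(N)}/\hat\mu_m-1\|_q=O(m^{3/2}/N).
$$
If $m\le N^{2/3-\epsilon}$, take $q$ large and apply the Borel--Cantelli lemma. All three errors in part 1) are then almost surely $o(\hat\mu_m)$, uniformly in $k$. If also $\E H_e^2=0$, part 2) and $\mu^\circ_m\ge\hat\mu_m$ give $\E\mu_m^{(N)}/\mu_m^\circ\to1$ for $m\le cN^{2/3}(\log N)^{1/3}$, with $c$ small.

The theorem also contains the fixed-order statement of \cite[Theorem 1]{hwang} for sub-Gaussian entries. Indeed, if $\sigma$ bounds the row sums of $\Sig$, then $Z_l(u)\le(4\sigma)^l$, so the profile is $(8\sigma,2)$-bounded.

Boundedness at the edge can be checked with the following version of a criterion from \cite{qve}.

\begin{proposition}\label{prop}
Let $d(v,w)=\lambda_+^{-1}\bigl(n\sum_{x\in I}(s_{vx}-s_{wx})^2\bigr)^{1/2}$ and $c>0$. Suppose that, for every $v\in I$ and $r\in[e^{-19/c},1]$, at least $cr^2n$ indices $w$ satisfy $d(v,w)\le r$. Then the profile is $(\lambda_+,e^{19/c})$-bounded.
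\end{proposition}
\begin{IEEEproof}See Appendix~\ref{a:girko}.\end{IEEEproof}

This covers every nonzero block-constant profile whose blocks have sides comparable to $n$, however small some of the variances are. It also covers $V(i,j)=1_{i\le j}$ with $K=N$, for which $c=1/16$ works.

\section{Unconditional Moments}\label{s:uncond}

Now let all $K$ columns of $V$ be i.i.d. random vectors. The coordinates within a column may be dependent, and no ergodicity is assumed. With $\beta=K/N$, the formula of \cite[Theorem 4]{hwang} at finite size is
$$
\bar\mu_m=\sum_{\varpi\in NC(m)}\frac{\beta^{|\varpi|}}{N^{m+1-|\varpi|}}\sum_{c\in[N]^{m+1-|\varpi|}}\ \prod_{B\in\varpi}\E\prod_{t\in B}V\bigl(c_{\mathcal B_{K(\varpi)}(t)},1\bigr).
$$

\begin{theorem}\label{th:uncond}
Suppose that, given $V$, the matrix $\bb H$ is $R$-sub-Gaussian with a deterministic $R$, and that $\bar\mu_1>0$. Put $\bar\varepsilon=m^2R^2/\bar\mu_1$. There are absolute constants $c,C>0$ such that
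$$
|\E\mu_m^{(N)}/\bar\mu_m-1|\le C\bar\varepsilon\quad\text{whenever }\bar\varepsilon\le c.
$$
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{a:uncond}.\end{IEEEproof}

\section{Sharpness of the Ranges}\label{s:sharp}

\subsection{One Strong User}

Take a single column $\bb h$ with $N$ entries of variance $1/N$, so that the trace equals $\|\bb h\|^{2m}$. For entries $\pm N^{-1/2}$ this is $1$. For real Gaussian entries its mean is $\prod_{j=0}^{m-1}(1+2j/N)$, which tends to $e^{t^2}$ when $m\sim t\sqrt N$. Hence no formula that depends only on the variances can be valid at this order.

To keep $\hat\mu_1$ bounded below, take the direct sum of $\bb h$ and an $N\times N$ matrix of independent signs divided by $4\sqrt N$. By \eqref{eq:mean}, the new block adds only $O(N4^{-m})$ to the expected trace.

\subsection{Constant Variances}

Let $K=N$ and $V\equiv1$, with complex Gaussian entries. This profile is bounded at the edge, with $\lambda_+=4$ and $\Gamma=2$. By Theorem~\ref{th:exact}, $\E\mu_m^{(N)}/\hat\mu_m$ is the mean of $\prod_v\gamma(k_v)$ for a uniform tree with independent uniform labels. Induction gives $\gamma(k)\ge1+\frac12\binom k3$, and at least $\lceil m/2\rceil$ vertices have the same type, row or column. Therefore
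$$
\E\mu_m^{(N)}/\hat\mu_m\ge1+\frac1{2N^2}\binom{\lceil m/2\rceil}3 .
$$
The unweighted formula thus fails whenever $m\ge tN^{2/3}$ with $t>0$ fixed.

\subsection{Randomly Active Users}

Let $K=2N$, with complex Gaussian entries. Let each column of $V$ be all ones or all zeros, with equal probabilities. Then $\bar\mu_m=|NC(m)|$. If $N(1+U)$ columns are active, then $\hat\mu_m=\sum_\varpi(1+U)^{|\varpi|}$.

The variable $U$ is symmetric with variance $1/(2N)$, so $\E(1+U)^l\ge1+l(l-1)/(4N)$. The mean of $|\varpi|$ over $NC(m)$ is $(m+1)/2$, by Kreweras complementation. Theorem~\ref{th:exact} and convexity give
$$
\E\mu_m^{(N)}/\bar\mu_m\ge\E\hat\mu_m/\bar\mu_m\ge1+\frac{m^2-1}{16N}.
$$
On the other hand, with probability tending to one the realized profile satisfies Proposition~\ref{prop} with an absolute constant $c$. In this channel the conditional formula is valid for $m=o(N^{2/3})$, while the unconditional one is valid only for $m=o(\sqrt N)$.

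\section{Conclusions}\label{s:concl}

Under the standing assumptions of the introduction, the noncrossing partition formula holds up to order $o(\sqrt N)$ for all profiles, and up to order $o(N^{2/3})$ for profiles bounded at the edge. Both ranges are sharp. For complex Gaussian entries, the whole discrepancy is accounted for by the weights $\gamma(k_v)$. For other sub-Gaussian entries with $\E H_e^2=0$ and a profile bounded at the edge, we have justified the weighted formula up to order $cN^{2/3}(\log N)^{1/3}$. We do not claim that this last range is optimal.

\appendices

\section{Proof of Theorem~\ref{th:exact}}\label{a:exact}

We use the BEST theorem \cite[Section 5.6]{stanley}. Consider a connected directed multigraph with distinguishable arcs, in which each vertex $v$ has in-degree and out-degree $d_v$. Its Eulerian tours from $u$ correspond bijectively to the following data: a spanning tree directed toward $u$, formed by the last exits, and an ordering of the other outgoing arcs at each vertex. Each spanning tree thus gives
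\begin{equation}\label{eq:D}
D=d_u!\prod_{v\ne u}(d_v-1)!
\end{equation}
tours.

Expand $(\bb X^{2m})_{uu}$ over closed walks. Averaging the phases leaves the walks that cross each entry $e$ equally often in both directions, say $m_e$ times. Fix $(m_e)$ with sum $m$. Let $U$ be the set of endpoints of the entries used, and let $d_v=\sum_{e\ni v}m_e$. We may assume that the support of $(m_e)$ is connected and that $u\in U$, since otherwise there are neither walks nor trees. The number of walks is
\begin{equation}\label{eq:walks}
\frac{D}{\prod_e(m_e!)^2}\sum_\tau\prod_{e\in\tau}m_e,
\end{equation}
where $\tau$ runs over the spanning trees of the support.

Next we count the trees in $\mathcal T_m(u)$ with these $m_e$. Fix a splitting $m_e=a_{vw}+a_{wv}$ for each $e=\{v,w\}$, where $a_{vw}$ counts edges with parent label $v$ and child label $w$. Then $k_w=\sum_va_{vw}+1_{w=u}$. The number of such trees is
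\begin{equation}\label{eq:trees}
\frac{D}{\prod_vk_v!\prod_{v,w}a_{vw}!}\sum_\tau\prod_{(v\to w)\in\tau}a_{vw},
\end{equation}
with $\tau$ directed away from $u$. Formulas of this type are known (see \cite{bm}); here is a derivation.

If $k_w=0$ for some $w\in U$, both the count and \eqref{eq:trees} vanish. Otherwise, note that the generating functions of the trees with root label $v$ satisfy $y_v=x_v\phi_v(y)$, where $\phi_v=(1-\sum_wt_{vw}y_w)^{-1}$. Good's inversion formula \cite{good} states that
$$
[x^k]\,y_u=[y^k]\ y_u\prod_v\phi_v^{k_v}\ \det\bigl(1_{v=w}-y_w\partial_w\phi_v/\phi_v\bigr).
$$
Multiply row $v$ of the determinant by $\phi_v^{k_v}$ and extract the coefficient of $\prod_w(t_{vw}y_w)^{a_{vw}}$. The row becomes
$$
\frac{(k_v+\sum_xa_{vx}-1)!}{k_v!\prod_xa_{vx}!}\,\bigl(k_v1_{v=w}-a_{vw}\bigr)_{w\in U}.
$$
Since $k_v+\sum_xa_{vx}=d_v+1_{v=u}$, the numerators multiply to $D$. The matrix $(k_v1_{v=w}-a_{vw})$ is a Laplacian with zero column sums, with $1$ added at position $(u,u)$. By the matrix-tree theorem, its determinant is the sum in \eqref{eq:trees}. This proves \eqref{eq:trees}.

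Put $l=|U|-1$. Then $\prod_v\gamma(k_v)=2^{l-m}\prod_vk_v!$. Multiply \eqref{eq:trees} by this number and sum over the splittings, using
$$
\sum_{a+b=j}\frac1{a!\,b!}=\frac{2^j}{j!},\qquad \sum_{a+b=j}\frac a{a!\,b!}=\frac{j\,2^{j-1}}{j!}.
$$
The powers of two cancel, and the result is \eqref{eq:walks} multiplied by $\prod_em_e!$. This proves the general identity.

For complex Gaussian entries, $\E|H_e|^{2j}=j!\,s_e^j$. Finally, for any independent centered entries,
\begin{equation}\label{eq:delta}
\E\{\delta_{m,k}^{(N)}\mid\bb H_{\sim k}\}=\sum_is_{ik}\bigl((\bb H_{\sim k}\bb H_{\sim k}^\dag)^m\bigr)_{ii},
\end{equation}
which gives the last formula.

\section{Proof of Theorem~\ref{th:all}}\label{a:all}

\subsection{A Bound for Closed Walks}

Put $\omega_e(0)=1$, $\omega_e(1)=0$, and $\omega_e(j)=s_e(R\sqrt j)^{j-2}$ for $j\ge2$. A walk that crosses each entry $e$ a total of $n_e$ times is given the weight $\prod_e\omega_e(n_e)$.

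A closed walk of length $2p$ with nonzero weight visits at most $p+1$ indices. If it visits exactly $p+1$, it is the contour of a tree with distinct labels. The following lemma treats all walks while retaining the exact variances on a spanning tree.

\begin{lemma}\label{l:walk}
Let $s_e\le R^2$ for all $e$, let $1\le l\le p$, and put $r=p-l$. The total weight of the closed walks of length $2p$ from $u$ that visit exactly $l+1$ indices is at most
$$
\frac{(C_0p^2R^2)^r}{r!}P_l(u),\qquad C_0=10^4.
$$
\end{lemma}
\begin{IEEEproof}
The case $r=0$ was just described, so let $r\ge1$. Fix multiplicities $n_e\ne1$, with even degrees $2d_v=\sum_{e\ni v}n_e$, and distinguish the $n_e$ copies of each entry.

To specify a tour, first choose the tree $\tau$ of last exits, and one of the $n_e$ copies of each $e\in\tau$. Designate a second copy of each $e\in\tau$ by a fixed rule. Orient the remaining $2r$ copies, in at most $4^r$ ways. The orientations of the designated copies are then forced by equality of in-degrees and out-degrees, because a tree carries no nonzero circulation. By \eqref{eq:D}, the number of walks is at most
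$$
4^rD\sum_\tau\prod_{e\in\tau}\frac1{(n_e-1)!}\prod_{e\notin\tau}\frac1{n_e!}.
$$

Now fix $\tau$, rooted at $u$, and let $c_v$ be the number of children of $v$. Put $y_e=n_e-2\cdot1_{e\in\tau}$ and $b_v=\frac12\sum_{e\ni v}y_e$. The $b_v$ are nonnegative integers. They sum to $r$ over the rows and to $r$ over the columns, and $D=\prod_v(c_v+b_v)!$. From $y!\ge(y/e)^y$, with $0^0=1$, we get
$$
\frac{\omega_e(y+2)}{(y+1)!}\le s_e(5R)^yy^{-y/2},\qquad \frac{\omega_e(y)}{y!}\le(5R)^yy^{-y/2}.
$$
Hence the total weight is at most
\begin{equation}\label{eq:total}
(100R^2)^r\sum_\tau\prod_{e\in\tau}s_e\prod_vc_v!\ \sum_b\prod_v\binom{c_v+b_v}{b_v}W_{\tau,b},
\qquad W_{\tau,b}=\sum_y\prod_vb_v!\prod_ey_e^{-y_e/2}.
\end{equation}
The last sum is over arrays $y$ with degrees $2b_v$ and with $y_e\ne1$ outside $\tau$.

For $e=(i,j)$ put $x_e=b_ib_j/r$ and $a_e=\lfloor y_e/2\rfloor$. Then $\sum_ex_e=r$. Since $\sqrt x\le e^{x/2}$,
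$$
\prod_vb_v!\le\prod_vb_v^{b_v}=r^r\prod_ex_e^{y_e/2}\le r^re^{r/2}\prod_ex_e^{a_e}.
$$
Also $y_e^{-y_e/2}\le1/a_e!$.

Each array $a$ arises from at most $2^r$ arrays $y$. Indeed, outside $\tau$ an odd $y_e$ requires $a_e\ge1$, which holds for at most $r$ entries. The parities on $\tau$ are then determined by the evenness of the degrees. Consequently
$$
W_{\tau,b}\le(2r)^re^{r/2}\sum_a\prod_e\frac{x_e^{a_e}}{a_e!}\le(2e^{3/2}r)^r\le(2e^{5/2})^rr!.
$$

Since $\sum_v(c_v+1)=2l+1$ and $\sum_vb_v=2r$, the sum of the binomial products in \eqref{eq:total} is at most
$$
[x^{2r}](1-x)^{-2l-1}=\binom{2p}{2r}\le\frac{(2p)^{2r}}{(r!)^2}.
$$
Finally, $\sum_\tau\prod_{e\in\tau}s_e\prod_vc_v!=P_l(u)$, and $800e^{5/2}<10^4$.
\end{IEEEproof}

\subsection{The Mean}

Put $\Delta(u)=\sum_{r=1}^{m-1}(C_0m^2R^2)^rZ_{m-r}(u)/r!$. The expectation of the product along a walk is bounded in modulus by the weight of the walk. For the contour of a tree with distinct labels, the two are equal. Lemma~\ref{l:walk} therefore gives the first inequality in
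\begin{equation}\label{eq:two}
|\E(\bb X^{2m})_{uu}-P_m(u)|\le\Delta(u),\qquad 0\le Z_m(u)-P_m(u)\le\Delta(u).
\end{equation}
For the second, apply the first to complex Gaussian entries with the same variances, and use Theorem~\ref{th:exact} and $P_m\le Z_m\le Z_m^\circ$.

Let $\alpha$ be a probability vector on $I$ and put $Z=\sum_u\alpha_uZ_m(u)$. Jensen's inequality for the measure $\sum_u\alpha_u\nu_u$ gives $\sum_u\alpha_uZ_{m-r}(u)\le Z^{1-r/m}$. Thus
\begin{equation}\label{eq:jensen}
\sum_u\alpha_u\Delta(u)\le Z\bigl(\exp(C_0m^2R^2/Z^{1/m})-1\bigr).
\end{equation}
The three cases of \eqref{eq:mean} follow by taking $\alpha$ uniform on the rows, $\alpha$ concentrated at $k$, and $\alpha_i=s_{ik}/\sigma_k$. In the last case we apply the bounds to $\bb H_{\sim k}$ and use \eqref{eq:delta}.

\subsection{The Variance}

The function $F=\tr(\bb H\bb H^\dag)^m$ is convex in $\bb H$, with gradient $2m\bb G$, where $\bb G=(\bb H\bb H^\dag)^{m-1}\bb H$. Let $F^{(e)}$ be obtained by resampling $H_e$. The Efron--Stein inequality \cite[Theorem 3.1]{blm} and convexity give
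$$
\operatorname{Var}F\le\sum_e\E(F-F^{(e)})_+^2\le4m^2\sum_e\E(|H_e|^2+s_e)|G_e|^2 .
$$
For $e=(i,j)$, write $G_e=\sum_aG_{e,a}$, where $G_{e,a}$ collects the walks from $i$ to $j$ that cross $e$ exactly $a$ times. Then $|G_e|^2\le2\sum_a2^a|G_{e,a}|^2$. Each term of $|G_{e,a}|^2$ is a closed walk of length $4m-2$ from $i$, and this walk determines $e$ and $a$.

Let $\omega'$ be the weight defined with $4R$ in place of $R$. The moment assumption gives, for all $a\ge0$,
$$
2^a\,\E(|H_e|^2+s_e)|H_e|^{2a}\le16R^2\omega'_e(2a).
$$
Apply Lemma~\ref{l:walk} and \eqref{eq:jensen} at order $2m-1$, and note that $\hat\mu_{2m-1}^{1/(2m-1)}\ge\hat\mu_m^{1/m}$. For $\varepsilon\le c$ we obtain
$$
\operatorname{Var}F\le Cm^2R^2N\hat\mu_{2m-1}.
$$

If $c$ is small, \eqref{eq:mean} gives $\frac12N\hat\mu_m\le\E F\le2N\hat\mu_m$ and
$$
N\hat\mu_{2m-1}\le2\,\E\tr(\bb H\bb H^\dag)^{2m-1}\le2\,\E F^{2-1/m}\le2(\E F^2)^{1-1/(2m)}\le4\hat\mu_m^{-1/m}\E F^2 .
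$$
Hence $\operatorname{Var}F\le C\varepsilon\,\E F^2$. For small $c$ this implies $\operatorname{Var}F\le2C\varepsilon(\E F)^2$. Together with \eqref{eq:mean}, this proves \eqref{eq:var}.

\section{Estimates for Girko's Equation}\label{a:girko}

We rescale so that $\lambda=1$; for Proposition~\ref{prop} we take $\lambda=\lambda_+$. All $\nu_v$ are then supported in $[-1,1]$. Write $\langle f\rangle=n^{-1}\sum_vf_v$, and understand products and quotients of vectors coordinatewise. Put $\psi_v(z)=\int|z-x|^{-2}d\nu_v(x)$. The imaginary part of \eqref{eq:girko} gives
\begin{equation}\label{eq:ward}
|g|^2\,\Sig\psi=\psi-|g|^2,
\end{equation}
which extends by continuity to real $z$ outside $[-1,1]$.

For real $z>1$, let $\bb F(z)=\diag(g)\Sig\diag(g)$. This symmetric matrix is similar to the nonnegative matrix $\diag(g^2)\Sig$. Since $\psi>0$, \eqref{eq:ward} implies $\|\bb F(z)\|<1$.

\subsection{Proof of Proposition~\ref{prop}}

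For $z>1$, \eqref{eq:girko} reads $zg=\bb 1+\bb F(z)\bb 1$, so $\langle g^2\rangle\le4$. By \eqref{eq:girko} and the Cauchy--Schwarz inequality, $|1/g_v-1/g_w|\le2d(v,w)$.

Suppose that $g_v(z)>e^{19/c}$. For each $r\in[e^{-19/c},1]$, a fraction at least $cr^2$ of the indices then satisfies $g_w\ge1/(3r)$. Thus
$$
\langle g^2\rangle\ge\int_{1/3}^{e^{19/c}/3}2y\,\frac c{9y^2}\,dy=\frac{38}9>4,
$$
a contradiction. Letting $z\downarrow1$ completes the proof.

\subsection{Behavior at the Edge}

From now on the hypotheses of Theorem~\ref{th:edge} hold, so $s_{vw}\le A/N$ and $N\le n\le(1+A)N$. The positive constants $c,C$ in this appendix depend only on $A$ and $\Gamma$.

\begin{lemma}\label{l:sqrt}
Put $a_v=\sum_lZ_l(v)\in[1,\Gamma]$. For $0<\kappa\le1$ and $l\ge0$,
$$
a_v-g_v(1+\kappa)\le C\sqrt\kappa,\qquad Z_l(v)\le C(l+1)^{-3/2}.
$$
If $\lambda_+=1$, then also $\langle Z_m\rangle\ge cm^{-3/2}$ for $m\ge1$.
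\end{lemma}
\begin{IEEEproof}
Letting $z\downarrow1$ gives $1/a=1-\Sig a$, and $\|\bb F\|\le1$ for $\bb F=\diag(a)\Sig\diag(a)$. The entries of $\bb F$ are at most $C/n$. Put $\xi=1-g(1+\kappa)/a$, so that $0<\xi\le1-1/(2\Gamma)$. Subtracting the equations at $1+\kappa$ and at $1$ gives
\begin{equation}\label{eq:xi}
\xi+\frac{\xi^2}{1-\xi}=\kappa a+\bb F\xi .
\end{equation}
The scalar product with $\xi$ yields $\langle\xi\rangle^3\le\langle\xi^3\rangle\le\kappa\Gamma\langle\xi\rangle$. Substituting back in \eqref{eq:xi}, we get $\xi_v\le\kappa\Gamma+C\langle\xi\rangle\le C\sqrt\kappa$. This is the first bound.

Next,
\begin{equation}\label{eq:series}
a_v\xi_v=\sum_jZ_j(v)\bigl(1-(1+\kappa)^{-2j-1}\bigr),
\end{equation}
and $Z_j(v)$ is nonincreasing in $j$. Taking $\kappa=1/(l+1)$ and keeping the terms with $l/2\le j\le l$ gives the second bound.

Suppose that $\lambda_+=1$. If $\|\bb F\|<1$, the Jacobian $\Sig-\diag(a^{-2})$ of the equation $1/g+\Sig g=z\bb 1$ is invertible at $z=1$. By the implicit function theorem, every $g_v$ then continues analytically through $1$. But one of the series $\sum_lZ_l(v)y^l$ has radius of convergence one, and its coefficients are nonnegative. This contradicts Pringsheim's theorem.

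Hence $\|\bb F\|=1$, and there is $f\ge0$ with $\bb Ff=f$ and $\langle f\rangle=1$. The bound on the entries of $\bb F$ gives $f\le C$. The scalar product of \eqref{eq:xi} with $f$ gives
$$
\kappa\le\langle f\xi^2/(1-\xi)\rangle\le C\sqrt\kappa\,\langle\xi\rangle .
$$
So the average of \eqref{eq:series} is at least $c\sqrt\kappa$.

Take $\kappa=\theta/m$ with $0<\theta<1$. By the second bound, the terms with $j<m$ or $j>m/\theta^2$ contribute at most $C\sqrt{\theta\kappa}$. For a small fixed $\theta$, the other terms therefore sum to at least $c\sqrt\kappa/2$. There are at most $m/\theta^2$ of them, and each is at most $\langle Z_m\rangle$.
\end{IEEEproof}

In view of \eqref{eq:nc}, this proves part 3) of Theorem~\ref{th:edge}.

\begin{lemma}\label{l:contour}
For $0<\kappa\le1$, let $\mathcal C_\kappa$ be the contour $|\mathrm{Re}\,z|+|\mathrm{Im}\,z|=1+\kappa$. For $z,z'\in\mathcal C_\kappa$, put $\bb D=\diag|g(z)g(z')|$. Then
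$$
c\le|g_v(z)|\le C,\qquad|g_v'(z)|\le\frac C{\sqrt\kappa},\qquad
\sum_{j\ge1}\bigl(\Sig(\bb D\Sig)^{j-1}\bigr)_{vw}\le\frac C{N\sqrt\kappa}.
$$
Moreover, $\oint_{\mathcal C_\kappa}|z|^{2m}|dz|\le Ce^{2m\kappa}/m$.
\end{lemma}
\begin{IEEEproof}
For $|x|\le1$ we have $|z-x|\ge(1+\kappa-|x|)/\sqrt2$. Since $\nu_v$ is symmetric, this gives $|g_v(z)|\le2\sqrt2a_v$. The lower bound on $|g_v|$ then follows from \eqref{eq:girko}. Similarly,
$$
|g'_v(z)|\le\psi_v(z)\le4\int\frac{d\nu_v(x)}{(1+\kappa-x)^2}\le\frac{4(a_v-g_v(1+\kappa))}\kappa\le\frac C{\sqrt\kappa}.
$$

Thus \eqref{eq:ward} gives $|g|^2\Sig\psi\le(1-c\sqrt\kappa)\psi$. By the Cauchy--Schwarz inequality, $\varphi=\sqrt{\psi(z)\psi(z')}$ satisfies $\bb D\Sig\varphi\le(1-c\sqrt\kappa)\varphi$. Therefore $\|\bb D^{1/2}\Sig\bb D^{1/2}\|\le1-c\sqrt\kappa$. The columns of $\bb D^{1/2}\Sig$ have squared norm at most $C/N$. So the term with index $j\ge2$ is at most $CN^{-1}(1-c\sqrt\kappa)^{j-2}$, and the term $j=1$ is at most $A/N$.

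The last assertion follows from $\int_0^1(1-2t(1-t))^mdt\le2/m$.
\end{IEEEproof}

\section{Proof of Parts 1) and 2) of Theorem~\ref{th:edge}}\label{a:edge}

We keep $\lambda=1$. Here $q$ is any positive integer, and constants may also depend on $q$. We estimate $\E(Y-\hat Y)^q$ in two cases:
\begin{itemize}
\item the \emph{trace case}, with $Y=\tr\bb X^{2m}=2N\mu_m^{(N)}$ and $\hat Y=\sum_uZ_m(u)=2N\hat\mu_m$;
\item the \emph{pinned case}, with $Y=(\bb X^{2m})_{oo}$ and $\hat Y=Z_m(o)$ for a fixed $o\in I$.
\end{itemize}

\subsection{Expansion Into Diagrams}

Fix an entry $e$ and a finite family $(Y_t)_{t\in B}$, each member of which is $H_e$ or $\overline{H_e}$. Let $G,G'$ be centered Gaussian variables, independent of each other and of $H_e$, whose real and imaginary parts have the same covariance as those of $H_e$. Define $G_t,G'_t$ with the same conjugations as $Y_t$, and put
$$
\rho(B)=\E\prod_{t\in B}(Y_t+\mathrm iG_t).
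$$
Then $\rho(B)=0$ for $|B|\in\{1,2\}$, and $|\rho(B)|\le(Cb/N)^{b/2}$ for $|B|=b\ge3$.

By Wick's formula, every nonempty product of the variables $G'_t+\mathrm iG_t$ has mean zero. Hence
$$
\E\prod_{t\in B}Y_t=\E\prod_{t\in B}(Y_t+\mathrm iG_t+G'_t)=\sum_{B'\subset B}\rho(B')\sum_{\text{pairings of }B\setminus B'}\ \prod_{\{t,t'\}}\E Y_tY_{t'} .
$$

Expand $Y^q$ over $q$ closed walks and apply this identity to each entry. View each walk as a \emph{polygon} with $2m$ steps and $2m$ corners. The corners are alternately of row and column type, and the starting corner is marked. Then $\E Y^q$ is a sum over \emph{diagrams}. A diagram consists of labels on the corners and a partition of all the steps into \emph{pairs} and \emph{big blocks}, the latter of size at least three. The constraints are:
\begin{itemize}
\item the steps of one block use the same entry;
\item distinct big blocks use distinct entries;
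\item in the pinned case, all marked corners have label $o$.
\end{itemize}
The weight of a diagram is the product of $\E Y_tY_{t'}$ over its pairs and of $\rho(B)$ over its big blocks. Pairs are subject to no distinctness constraint.

\subsection{Removal of Trees}

If two consecutive steps of a polygon form a pair, delete them and the corner between them, and merge the two neighboring corners. Such a pair has weight $s_e$. In the pinned case, forbid this operation when the corner between the steps is marked. Repeat as long as possible. A deletion never prevents another one, so the set of deleted steps does not depend on the order.

A polygon disappears exactly when its steps are paired among themselves without crossings. These configurations have total weight $\hat Y$ and impose no constraint on the other polygons. By binomial inversion, $\E(Y-\hat Y)^q$ is the sum over the diagrams in which no polygon disappears.

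In such a diagram, the deleted steps between two successive surviving steps form a plane tree, attached at a surviving corner. Mark the surviving corner that absorbed the original mark. In the trace case, a tree with $l$ edges at that corner allows $2l+1$ positions for the original mark. In the pinned case, that corner carries two trees, one on each side of the mark.

Let a reduced polygon have corner labels $v_1,\dots,v_j$, with the first one marked. By the series in \eqref{eq:girko}, the total weight of the trees that restore it to length $2m$ is
\begin{equation}\label{eq:dress}
\frac1{2\pi\mathrm i}\oint_{\mathcal C_\kappa}z^{2m}f_{v_1}(z)\prod_{t=1}^jg_{v_t}(z)\,dz,
\qquad f=\begin{cases}-g'/g&\text{in the trace case},\\ g&\text{in the pinned case}.\end{cases}
\end{equation}
This holds for every $\kappa\in(0,1]$.

\subsection{Cores and Schemes}

The reduced polygons, with their types, marks and partition but without labels, form a \emph{core}. In each block, identify the row corners of its steps, and likewise the column corners. In the pinned case, also identify all marked corners into one \emph{root}. This gives a bipartite multigraph whose edges are the blocks. Each component contains a marked corner. Cores with two parallel big blocks have no admissible labelling, and we discard them.

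Let $d_v$ be the number of corners in the vertex $v$. The sizes of the blocks at $v$ sum to $2d_v$. Call every vertex other than the root \emph{free}; in the trace case all vertices are free. A free vertex has $d_v\ge2$, since otherwise a further deletion would be possible. Define the integer
$$
\chi=\tfrac12(\text{number of steps})-(\text{number of free vertices}).
$$
Then $2\chi=\sum_{v\text{ free}}(d_v-2)+d_0$. Here $d_0=0$ in the trace case, and $d_0\ge q$ is the number of corners of the root in the pinned case. Thus $0\le\chi\le qm$, and $\chi\ge q/2$ in the pinned case.

Call a vertex \emph{heavy} if it contains a marked corner or if $d_v\ge3$. Let $h$ be the number of corners in heavy vertices. Since $d\le3(d-2)$ for $d\ge3$,
\begin{equation}\label{eq:h}
h\le6\chi+2q\quad\text{(trace)},\qquad h\le d_0+3(2\chi-d_0)\le6\chi-2q\quad\text{(pinned)}.
\end{equation}

A vertex that is not heavy meets either one block of size four or two pairs. In the second case call it \emph{interior}. Each corner of an interior vertex has one adjacent step in each of the two pairs, again because no deletion is possible. The pairs therefore form maximal paths through interior vertices, which we call \emph{chains}. A chain is traversed twice from end to end.

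Because each component contains a mark, both ends of every chain are heavy, and every big block has a heavy endpoint. Let $J$ be the number of chains. Counting the steps at heavy vertices gives
\begin{equation}\label{eq:J}
4J+\sum_{B\text{ big}}|B|\le2h .
\end{equation}

Shorten each chain to one or two edges, preserving the parity of its length. The resulting multigraph, with its $q$ marked closed walks, is the \emph{scheme} of the core. It has the same $\chi$, and by \eqref{eq:h} and \eqref{eq:J} it has $L\le12\chi+4q$ steps. A core is determined by its scheme and the lengths of its chains.

\begin{lemma}\label{l:scheme}
For each $\chi$, the sum of $\prod_{B\text{ big}}|B|^{|B|/2}$ over the schemes with this $\chi$ is at most $C^{\chi+1}(\chi+1)^\chi$.
\end{lemma}
\begin{IEEEproof}
Merge parallel edges. A merged edge with $j$ steps came from pairs and at most one big block. The weighted number of ways to undo the merger is thus at most
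$$
\sum_b\binom jb\,b^{b/2}(j-b)^{(j-b)/2}\le2^jj^{j/2}\le4^jj^{(j-2)/2}.
$$

Add a new column vertex and join it to the row endpoint of the first step of each walk. Starting from the new vertex, traverse the $q$ walks in order, returning to the new vertex after each. This gives one closed walk of length $2p=L+2q$, with no edge crossed exactly once. It determines the $q$ walks once the types of their marked corners are given, which leaves at most $2^q$ choices. If it visits $l+1$ vertices, then $r=p-l$ equals $\chi+q$ in the trace case and $\chi+q-1$ in the pinned case.

Apply Lemma~\ref{l:walk} to an $M\times M$ array with $s_e=R=1$, divide by $M^l$, and let $M\to\infty$. It follows that such walks, counted up to relabelling and with weight $\prod_en_e^{(n_e-2)/2}$ over the edges used, have total weight at most
$$
4^l(C_0p^2)^r/r!\le C^pp^r .
$$
Multiplying by $2^q4^L$ and summing over $p\le6\chi+3q$ proves the lemma.
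\end{IEEEproof}

\subsection{Summation}

For the cores with a given $\chi$, use \eqref{eq:dress} with
$$
\kappa=\frac{\chi+1}{2qm}\le1
$$
and one integration variable for each polygon. Take absolute values, and bound each pair weight by $s_e$. Then drop the distinctness constraint on the labels of big blocks, and allow all chain lengths.

The two traversals of a chain belong to fixed polygons. Each of its interior vertices therefore contributes $|g_v(z)g_v(z')|$ with the same $z,z'$. By Lemma~\ref{l:contour}, the contribution of a scheme is bounded by the product of the following factors:
\begin{itemize}
\item $C/(N\sqrt\kappa)$ for each chain, after summing over its length and interior labels;
\item $(C|B|/N)^{|B|/2}$ for each big block;
\item $CN$ for each free vertex that is not interior;
\item $C$ for each corner outside the interior vertices;
\item $Ce^{2m\kappa}/m$ for each polygon, and a further $C/\sqrt\kappa$ for each polygon in the trace case.
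\end{itemize}
A chain of $j$ pairs has $2j$ steps and $j-1$ interior vertices, so it contributes $1$ to $\chi$. The powers of $N$ above thus multiply to $N^{-\chi}$. The constants, including $e^{2qm\kappa}$, multiply to at most $C^{\chi+1}$.

In the trace case, \eqref{eq:h} and \eqref{eq:J} give $J\le3\chi+q$. By Lemma~\ref{l:scheme},
\begin{align}
|\E(Y-\hat Y)^q|&\le\sum_{\chi=0}^{qm}C^{\chi+1}(\chi+1)^\chi N^{-\chi}\kappa^{-3\chi/2-q}m^{-q}\nonumber\\
&\le C\sum_{\chi\ge0}\frac{(C\zeta)^\chi}{(\chi+1)^{\chi/2}}\le Ce^{C\zeta^2}.\label{eq:trace}
\end{align}
In the pinned case $J\le3\chi-q$, and so
\begin{equation}\label{eq:pinned}
|\E(Y-\hat Y)^q|\le\sum_{q/2\le\chi\le qm}C^{\chi+1}(\chi+1)^\chi N^{-\chi}\kappa^{-(3\chi-q)/2}m^{-q}\le Cm^{-3q/2}\zeta^{q/2}e^{C\zeta^2}.
\end{equation}
For even $q$, these are the bounds for $\mu_m^{(N)}$ and $\eta_{m,k}^{(N)}$ in part 1), because $1/N=\zeta m^{-3/2}$.

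For part 2), take $q=1$ in the trace case. If $\E H_e^2=0$, the diagrams without big blocks form the Wick expansion for complex Gaussian entries. By Theorem~\ref{th:exact}, they sum to $2N\mu_m^\circ$. If a big block is present, \eqref{eq:J} gives $J<h/2$, hence $J\le3\chi$. Each remaining term of \eqref{eq:trace} thus gains a factor $\sqrt\kappa$, and
$$
2N|\E\mu_m^{(N)}-\mu_m^\circ|\le Cm^{-1/2}e^{C\zeta^2}.
$$
This is part 2).

\subsection{Proof for $\delta_{m,k}^{(N)}$}

Let $q$ be even and put $\bb W=(\bb H_{\sim k}\bb H_{\sim k}^\dag)^m$. The matrix $\bb H_{\sim k}$ satisfies the hypotheses of the theorem with the same constants. By \eqref{eq:pinned} and $\sum_is_{ik}\le A$,
$$
\Bigl\|\sum_is_{ik}W_{ii}-\hat\delta_{m,k}\Bigr\|_q\le Cm^{-3/2}\sqrt\zeta\,e^{C\zeta^2}.
$$

Burkholder's inequality implies $\|\sum_iU_i\|_q^2\le C_q\sum_i\|U_i\|_q^2$ for martingale differences $U_i$. Condition on $\bb W$. Apply the inequality once to the centered diagonal part of $\bb h_k^\dag\bb W\bb h_k$, and twice to each triangular part. This gives
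$$
\Bigl\|\delta_{m,k}^{(N)}-\sum_is_{ik}W_{ii}\Bigr\|_q\le\frac CN\|\tr\bb W^2\|_{q/2}^{1/2}\le\frac CN\bigl(Nm^{-3/2}+e^{C\zeta^2}\bigr)^{1/2}.
$$
The last step uses Lemma~\ref{l:sqrt} and \eqref{eq:trace} at order $2m$. The right side is at most $Cm^{-3/2}\sqrt\zeta\,e^{C\zeta^2}$, which completes the proof.

\section{Proof of Theorem~\ref{th:uncond}}\label{a:uncond}

Put $T=\E\hat\mu_m$. The numbers $\E\hat\mu_l$ are the even moments of the probability measure $N^{-1}\sum_i\E\nu_i$. Hence $\E\hat\mu_{m-r}\le T^{1-r/m}$ and $T^{1/m}\ge\E\hat\mu_1=\bar\mu_1$. As in \eqref{eq:jensen}, for $\bar\varepsilon\le c$,
$$
N^{-1}\sum_i\E\Delta(i)\le C\bar\varepsilon\,T .
$$

Let $T'$ be the part of $T$ that comes from trees with distinct column labels. It lies between $N^{-1}\sum_i\E P_m(i)$ and $T$. Applying \eqref{eq:two} conditionally on $V$ and averaging, we get
$$
|\E\mu_m^{(N)}-T|\le C\bar\varepsilon\,T,\qquad 0\le T-T'\le C\bar\varepsilon\,T .
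$$

For distinct column labels, the expectation of a term of \eqref{eq:nc} factors over the blocks of $\varpi$. So $T'$ is obtained from $\bar\mu_m$ by multiplying the term of $\varpi$ by $\prod_{j=0}^{|\varpi|-1}(1-j/K)$. Therefore $(1-m^2/K)\bar\mu_m\le T'\le\bar\mu_m$. Finally, $\bar\mu_1\le KR^2$ gives $m^2/K\le\bar\varepsilon$. Combining these estimates proves the theorem.

\end{document}
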